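# Near-Complete Time-Sensitive Influence in Undirected Networks with Unreliable Edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Time-Sensitive Influence Maximization (TSIM), $k$ seeds are chosen, and each activated node is worth a decreasing function of its activation time. The greedy algorithm secures $1-1/e$ of the optimum. This says little about an urgent message that should reach almost everyone, yet on directed networks it is NP-hard to do better.

In this paper, we show that this barrier disappears for near-complete coverage of undirected networks under the Delayed Independent Cascade model, with arbitrary edge probabilities and delays. Suppose that the freshness function is convex and that some $k$ seeds collect $1-\varepsilon$ of the full value of the network. We find $k$ seeds that collect $1-16\varepsilon^{1/11}$ in expectation, in randomized time polynomial in the input size and $1/\varepsilon$. For a hard deadline we obtain $1-12\varepsilon^{1/10}$ within four times the deadline. A power of $\varepsilon$ is unavoidable: for some $\theta<1$, achieving $1-\varepsilon^{\theta}$ is NP-hard even for exponential freshness. The algorithm rests on a new correlation inequality for first-passage percolation. For undirected instances that cannot be served in full, we obtain a ratio tending to 1, at a much slower rate, against the number of nodes that $k$ seeds can serve almost perfectly.

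**Keywords**
Approximation analysis; Correlation inequalities; First-passage percolation; Influence maximization; Time-sensitive diffusion

## 1. Introduction

Influence maximization asks for a few members of a social network from whom an item will spread as widely as possible [1]. Mohammadi, Saraee and Mirzaei [2] observed that the item may lose value while it travels. Their TSIM problem weighs each activation by a freshness function, and their Delayed Independent Cascade (DIC) model gives each edge a success probability and a delay. They proved that the objective is submodular, so the greedy algorithm has ratio $1-1/e$.

One of their motivating applications is a warning during an epidemic. There the planner cares about the *loss*, the fraction of value forfeited because people are informed late or never. A ratio of $1-1/e$ permits a loss of 37% even when the optimum loses almost nothing. We ask whether a small optimal loss can be turned efficiently into a small actual loss, with the same number of seeds.

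On undirected networks whose edges never fail, the pigeonhole principle answers this question. Points that are pairwise more than $2r$ apart need distinct seeds if they are to be reached by time $r$. In the DIC model, however, edges fail, and waiting does not repair them. A node may need its own seed because of a rare failure, although in a typical outcome it is close to many other seeds. The failures that justify different seeds occur in different outcomes, and the probability that they all occur together is exponentially small.

We show that the pigeonhole principle survives. In any finite undirected graph with independent edge lengths, node sets $T$ and $O$ satisfy

$$|T|\;\le\;|O|+\sum_{s\in T}\frac{\Pr[d(s,O)>r]}{\Pr[d(s,T\setminus\{s\})>2r]^{2}} \tag{1}$$

whenever the denominators are positive. Each node pays only for its own probability of being isolated, and the coefficient of $|O|$ is exactly 1.

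Our contributions are the following:

- We prove a correlation inequality for passage times and deduce (1) from it (Theorems 4 and 5).
- We give a two-pass sampling algorithm for undirected networks. With no extra seeds, it turns an optimal loss $\varepsilon$ into an expected loss $16\varepsilon^{1/11}$ for every convex freshness function. It handles deadlines at the price of a factor 4 in time (Theorems 6 and 7).
- We show that the exponent cannot be raised to 1. In particular, approximating the loss within any constant factor is NP-hard (Theorem 3).
- We prove a weaker guarantee that needs no assumption on the optimal loss (Theorem 8).

Section 2 discusses earlier work, and Section 3 contains the definitions, algorithms and proofs. Section 4 examines the scope of the results, and Section 5 concludes.

## 2. Related works

Kempe et al. [1] established the ratio $1-1/e$, which is optimal on directed graphs by Feige's theorem [3]. The same ratio holds with deadlines [4] and general decay functions [2,5], and it has recently been attained in nearly linear time for the classical problem [6]. Goyal et al. [7] approach a prescribed coverage by enlarging the seed budget by a logarithmic factor.

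For undirected independent cascades without delays, Khanna and Lucier [8] showed that greedy beats $1-1/e$ by a small constant, and Schoenebeck and Tao [9] proved APX-hardness. We know of no earlier guarantee that uses only $k$ seeds and tends to 1 as the optimal coverage tends to 1, even in that special case.

With deterministic edges, our problem is related to $k$-center [10] and its version with outliers [11]. Ceccarello et al. [12] cluster graphs with failing edges, but they measure the connection of each node to one designated center. In influence maximization, a node may be reached reliably by the seed set without being reached reliably by any single seed.

Van den Berg and Kahn [13] used the four functions theorem inductively to prove correlation inequalities conditioned on disconnection. Van den Berg, Häggström and Kahn [14] showed that two clusters conditioned to be disjoint are negatively correlated. When all lengths are $0$ or $\infty$, Theorem 4 follows from their work, and Kozma and Nitzan [15] derived related sum inequalities from it. Our contribution is the version with travel times, in which a separation of $2r$ is divided between two events of radius $r$. Gladkov [16] proved other percolation inequalities by exploring two configurations along a decision tree. The forward and backward passes of our algorithm follow the semi-kernel construction of Chvátal and Lovász [17].

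## 3. Material and methods

Let $G=(V,E)$ be an undirected graph with $n$ nodes and $m$ edges. Each edge has an independent random length that takes finitely many values in $\{0,1,2,\dots\}\cup\{\infty\}$. An assignment of lengths to all edges is a *world*. We write $d$ for the shortest-path distance in a world, with $d(v,\varnothing)=\infty$. A seed set $S$ activates $v$ at time $d(v,S)$.

In the DIC model, the edge $uv$ has length $d_{uv}$ with probability $p_{uv}$, and length $\infty$ otherwise. Replacing each edge by two independent opposite arcs with the same parameters leaves the law of the activation times unchanged. Indeed, Dijkstra's algorithm consults an edge only from the endpoint that it settles first. Our setting therefore contains all symmetric instances of the DIC model of [2].

An event is *increasing* if lengthening edges preserves it. We use two classical results.

**Theorem 1** (Harris [18]). Increasing events $\mathcal A,\mathcal B$ of independent lengths satisfy $\Pr[\mathcal A\cap\mathcal B]\ge\Pr[\mathcal A]\Pr[\mathcal B]$.

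**Theorem 2** (Ahlswede and Daykin [19]). Let $L$ be a random element of a finite totally ordered set. Suppose that nonnegative functions $f_1,\dots,f_4$ on this set satisfy $f_1(i)f_2(j)\le f_3(\max(i,j))\,f_4(\min(i,j))$ for all $i,j$. Then
$$\mathbb E f_1(L)\;\mathbb E f_2(L)\le \mathbb E f_3(L)\;\mathbb E f_4(L).$$

### 3.1. Problem definition and properties

A freshness function $\mathit{ff}$ is nonincreasing, with $\mathit{ff}(0)=1$ and $\mathit{ff}(\infty)=0$. Put $\ell=1-\mathit{ff}$. We call $\mathit{ff}$ *convex* if it is convex on finite times. In that case $\ell(ct)\le c\,\ell(t)$ for all integers $c\ge1$. Exponential decay, polynomial decay and the constant function are all convex.

**Definition 1.** The propagation value and the loss of a seed set $S$ are
$$PV(S)=\sum_{v\in V}\mathbb E\,\mathit{ff}(d(v,S)),\qquad \mathrm{loss}(S)=1-\frac{PV(S)}{n}.$$
TSIM asks for a set of at most $k$ nodes with maximum propagation value, or equivalently minimum loss.

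For a deadline $t$, we write
$$q_t(v,S)=\Pr[d(v,S)>t],\qquad \mathrm{miss}_t(S)=\frac1n\sum_{v\in V}q_t(v,S).$$
Theorem 1 gives
$$q_t(v,X\cup Y)\ge q_t(v,X)\,q_t(v,Y). \tag{2}$$

#### 3.1.1. Hardness of minimizing the loss

We first show that no efficient algorithm can keep the loss proportional to the optimal loss, unless it solves an NP-hard problem. The reduction makes three different partitions of the nodes matter at three different time scales.

**Theorem 3.** There is a constant $\theta<1$ such that, for arbitrarily small constants $\varepsilon>0$, it is NP-hard to distinguish instances with optimal loss at most $\varepsilon$ from instances with optimal loss greater than $\varepsilon^\theta$. This holds for undirected DIC instances with an exponential freshness function.

**Proof.** Petrank [20] proved the following for some constants $b$ and $\gamma>0$. We are given triples from $X_1\times X_2\times X_3$, where $|X_j|=k$ and each element lies in between 1 and $b$ triples. It is NP-hard to distinguish the case in which $k$ disjoint triples exist from the case in which at most $(1-\gamma)k$ do.

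Take the triples as nodes, so that $n\le bk$. A *$j$-block* is the set of triples containing a given element of $X_j$. Join every two nodes of each $j$-block by an edge of type $j$. Let $D=b^2$, let $h$ be a large integer, and put $\tau=h^{-D-D^2}$ and $\mathit{ff}(t)=(1-\tau)^t$. The edges have the following parameters.

| Type | Delay | Failure probability |
|---|---|---|
| 1 | $0$ | $h^{-1}$ |
| 2 | $1$ | $h^{-D}$ |
| 3 | $h^{D}$ | $0$ |

We have $\ell(1)=\tau$ and $\tau h^D/2\le\ell(h^D)\le\tau h^D$.

If $k$ disjoint triples exist, seed them. Every other node has an edge of each type to a seed, so the loss is at most
$$h^{-1}\ell(1)+h^{-1-D}\ell(h^D)\le 2\tau/h=:\varepsilon .$$

In the other case, let $|S|\le k$, and let $u_j$ be the number of $j$-blocks without a seed. In each occupied block of each type, mark all seeds but one. The unmarked seeds are disjoint triples, and their number is at least
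$$|S|-\sum_j(|S|-k+u_j)\ge k-\sum_j u_j.$$
Hence $u_j\ge\gamma k/3$ for some $j$.

At most $D$ edges of each type touch any block. Consider a node in a $j$-block without a seed.

- If $j=1$, its activation time is at least 1, so it loses at least $\tau$.
- If $j=2$, all type 1 edges touching the block fail with probability at least $h^{-D}$. Its activation time is then at least $h^D$, so it loses at least $\tau/2$ in expectation.
- If $j=3$, all edges of types 1 and 2 touching the block fail with probability at least $\tau$. The node is then never activated.

Thus $\mathrm{loss}(S)\ge\gamma\tau/(6b)$. For $\theta=1-1/(2(D^2+D+1))$ we have $\varepsilon^\theta\le2\tau/\sqrt h$, which is less than $\gamma\tau/(6b)$ for all large $h$.

Finally, parallel edges can be avoided. Replace each node by three copies joined by sure edges of delay zero, and attach the edges of type $j$ to the $j$th copy. This does not change the optimal loss. □

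#### 3.1.2. A pigeonhole principle for passage times

Fix $r\ge0$. For $A\subseteq V$, let $\mathrm{Sep}(A)$ be the increasing event that all distinct nodes of $A$ are more than $2r$ apart.

**Theorem 4.** Let $s\in V$ and $A,O\subseteq V$, and define
$$I=\{d(s,A)>2r\},\qquad F=\mathrm{Sep}(A),\qquad H=\{d(s,O)>r\}.$$
Then
$$\Pr[I]\,\Pr[I\cap F\cap H]\le\Pr[F]\,\Pr[H].$$

**Proof.** We reveal two worlds together. Let $x$ and $y$ be assignments of possible lengths to the same edge set $Q\subseteq E$. Write $x\vee y$ and $x\wedge y$ for their edgewise maximum and minimum. Write $\Pr[\,\cdot\mid x]$ for probability when the edges of $Q$ have lengths $x$ and the other edges are drawn independently as usual.

Let $Z$ be the set of nodes reachable from $A$ by a path that uses only edges of $Q$ and has length at most $r$ under $x\vee y$. In particular, $A\subseteq Z$. Call $(x,y)$ *admissible* if every edge of $Q$ has an endpoint in $Z$. We claim that every admissible pair satisfies

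$$\Pr[I\mid x]\;\Pr[I\cap F\cap H\mid y]\;\le\;\Pr[F\mid x\vee y]\;\Pr[H\mid x\wedge y]. \tag{3}$$

The theorem is the case $Q=\varnothing$. We prove the claim by downward induction on $|Q|$.

Suppose first that some edge $e\notin Q$ has an endpoint in $Z$. Extend $x$ and $y$ by any two possible lengths $i$ and $j$ for $e$. The set $Z$ can only grow, so the extended pair is admissible and satisfies (3). Regard the four probabilities in (3) as functions of the length given to $e$. The inequalities for all $(i,j)$ are exactly the hypothesis of Theorem 2, and its conclusion is (3) for $(x,y)$.

Otherwise, $Q$ is precisely the set of edges that touch $Z$. We may assume that the left side of (3) is positive. We treat the two factors on the right in turn.

*The first factor equals 1.* Consider any world extending $x\vee y$. A path from $A$ of length at most $r$ stays inside $Z$ and uses only edges of $Q$, by induction along the path. Suppose that two distinct nodes of $A$ are joined by a path of length at most $2r$. Each edge of this path has an endpoint within distance $r$ of one of the two ends, so the edge belongs to $Q$. The path therefore has length at most $2r$ under $y$ as well. This forces $\Pr[F\mid y]=0$, contrary to our assumption. Hence $\Pr[F\mid x\vee y]=1$.

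*The second factor is at least the left side.* Let $\xi$ denote the random lengths outside $Q$. Since $I$ and $H$ are increasing, Theorem 1 bounds the left side of (3) by the probability that
$$(x,\xi)\in I\quad\text{and}\quad (y,\xi)\in I\cap H. \tag{4}$$
It remains to show that (4) implies $(x\wedge y,\xi)\in H$.

Take a path from $s$ of length at most $r$ in the world $(x\wedge y,\xi)$. Suppose that it meets $Z$, and let $z$ be its first node in $Z$. On the segment from $s$ to $z$, only the last edge can belong to $Q$, and that edge has either its $x$-length or its $y$-length. So $d(s,z)\le r$ in at least one of the worlds $(x,\xi)$ and $(y,\xi)$. In both worlds $d(z,A)\le r$, because $z\in Z$. One of the two worlds then violates $I$, contradicting (4).

The path therefore avoids $Z$ and uses no edge of $Q$. It has the same length in $(y,\xi)$, and this world lies in $H$, so the path does not end in $O$. This proves (3). □

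**Theorem 5.** Let $T,O\subseteq V$, and suppose that $q_{2r}(s,T\setminus\{s\})>0$ for every $s\in T$. Then
$$|T|\le|O|+\sum_{s\in T}\frac{q_r(s,O)}{q_{2r}(s,T\setminus\{s\})^2}.$$

**Proof.** For $s\in T$, let $I_s,F_s,H_s$ be the events of Theorem 4 with $A=T\setminus\{s\}$. The event $\mathrm{Sep}(T)=\bigcap_s I_s$ has positive probability by Theorem 1. It also equals $I_s\cap F_s$ for each $s$. Applying Theorem 4 to the numerator and Theorem 1 to the denominator gives
$$\Pr[H_s\mid \mathrm{Sep}(T)]=\frac{\Pr[I_s\cap F_s\cap H_s]}{\Pr[I_s\cap F_s]}\le\frac{\Pr[H_s]}{\Pr[I_s]^2}.$$
On $\mathrm{Sep}(T)$, each node of $O$ is within distance $r$ of at most one node of $T$. So at least $|T|-|O|$ of the events $H_s$ occur. Taking the conditional expectation of their number proves the theorem. □

### 3.2. Approximation algorithm for near-complete coverage

Theorem 5 suggests choosing seeds that each have some chance of being far from all the others. If $k$ seeds serve these nodes well, there cannot be many more than $k$ of them.

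#### 3.2.1. Two-Pass algorithm

The algorithm has a parameter $0<\eta<1$ and draws $N=\lceil k/\eta\rceil$ candidates. Its forward pass separates each retained candidate from the earlier ones, and its backward pass separates it from the later ones.

Both passes use a test $\mathrm{Far}(v,X,\alpha)$. The test draws $\lceil16\alpha^{-1}\ln(2N/\eta)\rceil$ fresh worlds and accepts if $d(v,X)>2r$ in at least a $3\alpha/2$ fraction of them. By the Chernoff bounds, except with probability $\eta/(2N)$,

$$\text{acceptance implies } q_{2r}(v,X)\ge\alpha,\qquad \text{rejection implies } q_{2r}(v,X)\le2\alpha. \tag{5}$$

**Algorithm 1.** Two-Pass algorithm

```
Input:  G, k, r, η
Output: S

draw v_1, ..., v_N independently and uniformly from V
S1 ← ∅,  S2 ← ∅
for i = 1 to N do
    if Far(v_i, S1, η) then add v_i to S1
for s ∈ S1, in reverse order of insertion, do
    if Far(s, S2, η³) then add s to S2
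R ← the set of J = ⌊ηk⌋ further independent uniform draws from V
S ← S2 ∪ R
if |S| > k then replace S by a uniformly random k-subset of S
return S
```

**Theorem 6.** Let $G$ be undirected with independent edge lengths. If some set $O$ with $|O|\le k$ has $\mathrm{miss}_r(O)\le\eta^{10}$, then Algorithm 1 returns at most $k$ seeds with
$$\mathbb E\,\mathrm{miss}_{4r}(S)\le12\eta .$$

**Proof.** We may assume $\eta\le1/2$. We analyse the run in which every test answer that violates (5) is reversed. There are at most $2N$ tests, so this run differs from the actual one with probability at most $\eta$. It suffices to prove the bound $11\eta$ for it.

Put $Y=\sum_{i\le N}q_r(v_i,O)$. Since $N\le2k/\eta$,
$$\mathbb EY\le N\eta^{10}\le2k\eta^9\le k. \tag{6}$$

*Step 1: the forward pass covers most nodes.* Let $A_i$ be the value of $S_1$ just before $v_i$ is tested, and let $p_i=q_{2r}(v_i,A_i)$. In any world, the accepted nodes $v_i$ with $d(v_i,A_i)>2r$ are pairwise more than $2r$ apart. At most $k$ of them lie within distance $r$ of $O$. Averaging over worlds gives
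$$\sum_{i\text{ accepted}}p_i\le k+Y.$$
Accepted indices have $p_i\ge\eta$, so (6) yields
$$\mathbb E|S_1|\le2k/\eta. \tag{7}$$
Rejected indices have $p_i\le2\eta$, so $\mathbb E\sum_ip_i\le2k+2\eta N\le4\eta N$. The node $v_i$ is uniform and independent of $A_i$, and $A_i\subseteq S_1$. Hence $\mathbb Ep_i=\mathbb E\,\mathrm{miss}_{2r}(A_i)\ge\mathbb E\,\mathrm{miss}_{2r}(S_1)$ for every $i$, and
$$\mathbb E\,\mathrm{miss}_{2r}(S_1)\le4\eta. \tag{8}$$

*Step 2: the backward pass loses little.* Fix $S_1$, $S_2$ and a world. Assign every node within distance $2r$ of $S_1$ to a nearest member of $S_1$. Let $C_s$ be the set of nodes assigned to $s$, and put $c_s=|C_s|/n$.

All of $C_s$ lies within distance $4r$ of $S_2\cup R$ if $d(s,S_2)\le2r$, and also if $R$ meets $C_s$. The set $R$ misses $C_s$ with probability $(1-c_s)^J$, and
$$c_s(1-c_s)^J\le\frac1{J+1}\le\frac1{\eta k}.$$
This bound holds in every world, so any dependence between $c_s$ and $d(s,S_2)$ is harmless. Averaging over worlds,
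$$\mathbb E_R\,\mathrm{miss}_{4r}(S_2\cup R)\le\mathrm{miss}_{2r}(S_1)+\frac1{\eta k}\sum_{s\in S_1}q_{2r}(s,S_2).$$
A summand is zero if $s\in S_2$, and is at most $2\eta^3$ otherwise, by (5). With (7) and (8), we obtain
$$\mathbb E\,\mathrm{miss}_{4r}(S_2\cup R)\le8\eta. \tag{9}$$

*Step 3: few seeds survive.* Let $s=v_i\in S_2$, and let $B_s$ be the value of $S_2$ just before $s$ is tested in the backward pass. Then $S_2\setminus\{s\}\subseteq A_i\cup B_s$. By (2) and (5),
$$q_{2r}(s,S_2\setminus\{s\})\ge q_{2r}(s,A_i)\,q_{2r}(s,B_s)\ge\eta^4.$$
Theorem 5 now gives $|S_2|\le k+\eta^{-8}Y$. Put $K=|S_2\cup R|$. By (6),
$$\mathbb E\max(K-k,0)\le2\eta k+J\le3\eta k. \tag{10}$$

*Step 4: returning to the budget.* Suppose $K>k$. In each world, assign every node reached by time $4r$ to one seed that reaches it by then. This seed is discarded with probability $(K-k)/K\le(K-k)/k$. By (10), the final sampling step adds at most $3\eta$ to (9). The total is $11\eta$. □

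#### 3.2.2. Convex freshness functions

Let $\Lambda$ be the sum, over all edges, of the largest finite length that the edge can take. Define $r(\eta)$ as the largest integer $r\in[0,\Lambda]$ with $\ell(r)\le\eta$. It can be found by binary search. Every finite distance is an integer at most $\Lambda$, so
$$d(v,X)>r(\eta)\quad\text{implies}\quad\ell(d(v,X))>\eta. \tag{11}$$

**Theorem 7.** Let $G$ be undirected with independent edge lengths, let $\mathit{ff}$ be convex, and let $0<\varepsilon<1$. Suppose that some set of at most $k$ seeds has propagation value at least $(1-\varepsilon)n$. Then Algorithm 1, with $\eta=\varepsilon^{1/11}$ and $r=r(\eta)$, returns at most $k$ seeds with
$$\mathbb E\,PV(S)\ge(1-16\varepsilon^{1/11})\,n.$$

**Proof.** Let $O$ be the given set. By (11), $\eta\,\mathrm{miss}_r(O)\le\mathrm{loss}(O)\le\eta^{11}$, so Theorem 6 applies. A node reached by time $4r$ loses at most $\ell(4r)\le4\eta$. Therefore
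$$\mathbb E\,\mathrm{loss}(S)\le4\eta+\mathbb E\,\mathrm{miss}_{4r}(S)\le16\eta.\qquad\square$$

### 3.3. Networks that cannot be served in full

When the budget is too small for the whole network, we can still compete with the number of nodes that some seed set serves almost perfectly. This needs only Theorem 1 and a known greedy procedure, but the dependence on $\varepsilon$ is far weaker.

**Theorem 8.** Let $G$ be undirected with independent edge lengths. Let $j\ge2$ be an integer, and put $\delta=1/j$ and $\varepsilon=\delta^{2j^2}$. Given $k$ and $r$, a randomized algorithm, polynomial in the input size and $j$, returns a set $S$ of at most $k$ seeds for which the following hold with probability at least $3/4$. For every $O$ with $|O|\le k$:

1. The expected number of nodes reached from $S$ by time $3r$ is at least $(1-9\delta)|U|$, where $U=\{v:q_r(v,O)\le\varepsilon\}$.
2. If $\mathit{ff}$ is convex and $r=r(\delta)$, then $PV(S)$ is at least $1-12\delta$ times the number of nodes $v$ with $\mathbb E\,\mathit{ff}(d(v,O))\ge1-\delta\varepsilon$.

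**Proof.** Draw $O(n^2j^2k\log n)$ worlds. By Hoeffding's inequality and a union bound, with probability at least $3/4$ the empirical values $\hat q_t(v,X)$ are within $\delta/n$ of $q_t(v,X)$ for all $v$, all $|X|\le k$ and $t\in\{r,3r\}$. Assume this, and put $\hat\sigma_t(X)=\sum_v(1-\hat q_t(v,X))$. This function is monotone and submodular.

The algorithm builds two solutions. Let $g=\lfloor\delta k\rfloor$. Let $W$ and $W^+$ be the greedy sets for $\hat\sigma_r$ after $g$ and $g+1$ steps. Put $\mu_v=\hat q_r(v,W)$, and give $v$ the weight $w_v=\max(\mu_v-6\delta,0)$. Form a graph $\Gamma$ by joining $u$ and $v$ when $\hat q_r(u,\{v\})\le2\delta$.

The greedy procedure of Charikar et al. [11] finds $k$ centers whose balls of radius 3 in $\Gamma$ cover at least as much weight as any $k$ balls of radius 1. Assign each covered node to one center that covers it, and let $C$ consist of the $k-g$ centers with the most assigned weight. The algorithm returns the better of $W^+$ and $W\cup C$ under $\hat\sigma_{3r}$.

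Fix a nonempty $O$, so that $|U|\ge1$. We show that $\hat\sigma_{3r}(S)\ge(1-8\delta)|U|$. We may assume $\hat\sigma_r(W^+)\le|U|$. By submodularity, every node then has marginal gain at most $|U|/(g+1)$ over $W$. The gains of the nodes of $O$ therefore sum to at most $|U|/\delta$.

Call $v\in U$ *tight* if $q_r(v,\{o\})\le\delta$ for some $o\in O$. For any other $v\in U$, repeatedly remove from $O$ a minimal set $X$ with $q_r(v,X)\le\delta$. By (2), each removed set has $q_r(v,X)>\delta^2$. The remainder has value greater than $\delta$. If $M$ sets are removed, (2) gives $\varepsilon>\delta^{2M+1}$, so $M\ge j^2$.

Each removed set has empirical value at most $2\delta$, and the sets are disjoint. So $v$ contributes at least $j^2(\mu_v-2\delta)$ to the sum of the gains. Consequently,
$$\sum_{v\in U\text{ not tight}}(\mu_v-2\delta)\le\delta|U|.$$

Tight nodes lie within one step of $O$ in $\Gamma$. Hence the nodes within three steps of $C$ have weight at least $(1-\delta)\sum_{v\text{ tight}}w_v$. By a union bound, each of these nodes has $\hat q_{3r}(v,C)\le6\delta$. Therefore
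$$\hat\sigma_{3r}(W\cup C)\ge\sum_{v\in V}(1-\mu_v)+(1-\delta)\sum_{v\text{ tight}}w_v\ge(1-8\delta)|U|.$$
Passing to the true probabilities costs at most $\delta\le\delta|U|$, which proves part 1.

By (11), the nodes counted in part 2 belong to $U$. Part 2 follows because $\mathit{ff}(3r)\ge1-3\delta$. □

## 4. Results and Discussion

Our results are theoretical, and we report no experiments.

### 4.1. Influence spread

The greedy algorithm does not have the guarantee of Theorem 7. Take four groups of $M$ nodes, each connected internally by sure edges of delay zero. Join a central node to each group by a sure edge of delay 1, and let $\mathit{ff}(t)=2^{-t}$ and $k=4$.

The center alone has value $2M+1$, and any other node has value $7M/4+1/2$. Greedy therefore takes the center and leaves one group without a seed, so its loss tends to $1/8$. One seed in each group gives loss $1/(2n)$.

Theorems 3 and 7 show that the best efficiently achievable loss is $\varepsilon^{\Theta(1)}$, assuming that NP has no randomized polynomial-time algorithms. They do not determine the exponent. With our constants, Theorem 7 improves on $1-1/e$ only for extremely small $\varepsilon$, so it is a statement about approximability and not a practical error bound.

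### 4.2. Running time

Algorithm 1 uses $O(k\eta^{-4}\log(2k/\eta))$ simulations, a number independent of the size of the network. Each simulation is one shortest-path computation and takes $O(m+n\log n)$ operations. The rare event $\mathrm{Sep}(T)$ appears only in the analysis and is never sampled.

If $\varepsilon$ is unknown, one can try $\eta=1/2,1/4,\dots$ down to the desired accuracy and compare the outputs by simulation. Including the greedy solution in the comparison also retains its guarantee, up to the sampling error.

### 4.3. Effect of the freshness function and of edge directions

Theorem 7 uses convexity only through $\ell(4r)\le4\ell(r)$. If instead $\ell(4t)\le\kappa\,\ell(t)$ for all $t$, the same proof gives expected loss $(12+\kappa)\varepsilon^{1/11}$. Gaussian decay satisfies this with $\kappa=16$.

Some condition on the freshness function is necessary, and so is symmetry. For every $\zeta>0$, it is NP-hard to distinguish set systems in which $k$ sets cover all elements from those in which any $k$ sets cover at most a $1-1/e+\zeta$ fraction [3]. Form the incidence graph of such a system, with sure edges and with so many copies of each element that the set nodes and the seeds form a negligible fraction of the network.

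- Direct the edges from sets to elements and give them delay zero. Then a loss near 0 is NP-hard to distinguish from a loss of nearly $1/e$ or more, for every freshness function.
- Keep the edges undirected and give them delay $r$. The same gap holds for the fraction of nodes missed, at every deadline in $[r,2r)$. So the factor 4 in Theorem 6 cannot be reduced below 2.

## 5. Conclusions

We studied TSIM when nearly the whole network should be informed while the information is fresh. On undirected networks with independent delays and failures, and with convex freshness, an optimal loss $\varepsilon$ can be matched up to a fixed power without extra seeds. Matching it up to a constant factor is NP-hard. The main tool is inequality (1), which bounds the number of seeds needed in terms of the isolation probabilities of individual nodes.

The best exponent remains open, as does the best time factor between 2 and 4. The reduction in Theorem 3 needs several time scales, so a constant-factor approximation of the loss may still exist when freshness is constant. Our proofs do not cover the Delayed Linear Threshold model, whose live edges are neither symmetric nor independent.
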